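# Optimal antithetic pairs for partial rankings under non-uniform priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels for partial rankings are averages over the full rankings that agree with the data, weighted by a prior. Lomeli, Rowland, Gretton and Ghahramani reduce the variance of such averages by reversing the unobserved part of each sample, assuming a uniform prior and top-$k$ data. We show how far this idea extends. For every prior with complete consensus and every exhaustive partial ranking, we construct two correctly distributed rankings that estimate all pairwise preference probabilities at once with the least possible variance. The construction is exact, runs in expected polynomial time and uses only ratios of prior probabilities. It covers the Kendall, footrule, Spearman and $\ell_p$ distance-based models. We then prove three lower bounds. If the partial ranking is not exhaustive, or if the prior is only strongly unimodal, it can happen that no coupling improves appreciably on independent sampling. The corresponding optimality statement also fails for every number of samples greater than two.

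## 1 Motivation

Ranking data are seldom complete: a user names a few favourite items, or sorts the items into tiers. To apply kernel methods, one can fix a prior $p$ on full rankings and represent a partial ranking $R$ by the kernel mean embedding of $p(\cdot\mid R)$. Lomeli et al. (2019) estimate this embedding by Monte Carlo for arbitrary $p$. When $p$ is uniform and $R$ is a top-$k$ ranking, they improve the estimator by pairing each sample with the reversal of its unobserved part. Mitchell et al. (2022) develop further coupled designs, also for the uniform distribution. When the population has favourites, however, reversal turns likely rankings into unlikely ones and biases the estimator.

This paper makes three contributions. (i) We give an antithetic operator for all exhaustive partial rankings and all priors with complete consensus. It attains an elementary lower bound for every pair of items simultaneously, and hence minimises the error of the Kendall embedding (Theorem 2). (ii) We compute the limiting optimal gain for Mallows priors, and bound the distance from optimality for the Mallows kernel. (iii) We construct examples showing that the result fails for non-exhaustive rankings, for strongly unimodal priors and for more than two samples (Theorem 3). These lower bounds hold for every coupling.

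If rankings arise by sorting independent, stochastically ordered utilities, an optimal pair is already supplied by the substitution $U\mapsto1-U$ of Hammersley and Morton (1956). Distance-based priors do not come with such a representation. In general the best pair solves a transport problem, as in the work of Reid et al. (2024) on random features, but here that problem has up to $n!$ states.

The closest structural result is the correlation inequality of Johnson et al. (2020). Together with the theorem of Strassen (1965), it couples a prior with complete consensus below the uniform distribution in the strong Bruhat order. Corsini (2022) couples Mallows models so that their inversion codes are ordered. Neither comparison controls each individual pair of items, for which we need nested inversion sets.

We borrow several tools. Monotone updates preserve monotone densities, as in Peres and Winkler (2013). We compose random maps backwards as in Propp and Wilson (1996), use time reversal in the spirit of Fill (1998), and bound coalescence by the method of Wilson (2004).

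## 2 Definitions

Let $n\ge2$. A full ranking of $[n]$ is a permutation $\sigma\in S_n$, where $\sigma(i)$ is the item in position $i$. Items are labelled so that the reference ranking of the prior is the identity $e$. For $a<b$, let $I_{ab}(\sigma)=1$ if $\sigma$ places $b$ before $a$, and $I_{ab}(\sigma)=0$ otherwise. In the first case the pair is *inverted*. The Kendall distance is $d(\sigma,\tau)=\sum_{a<b}|I_{ab}(\sigma)-I_{ab}(\tau)|$.

### 2.1 The Bruhat order and its properties

**Definition 1.** We write $\sigma\le\tau$ if $\tau$ is obtained from $\sigma$ by repeatedly exchanging two items that are not inverted. This is the (strong) *Bruhat order*.

Put $h_\sigma(i,a)=\#\{j\le i:\sigma(j)>a\}$. Then $\sigma\le\tau$ if and only if $h_\sigma(i,a)\le h_\tau(i,a)$ for all $i,a$ (Björner and Brenti, 2005, Theorem 2.1.5).

Let $s_i^-$ and $s_i^+$ be the maps on $S_n$ that put the items in positions $i,i+1$ into increasing and decreasing order respectively. We call them *moves*. The following lemma is standard.

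**Lemma 1.** *Every move preserves the Bruhat order. The moves $s_i^\pm$ change only the values $h(i,\cdot)$, and*
$$h_{s_i^-\sigma}(i,a)+h_{s_i^+\sigma}(i,a)=h_\sigma(i-1,a)+h_\sigma(i+1,a).$$

*Proof.* Write $x=h_\sigma(i-1,a)$ and $y=h_\sigma(i+1,a)$, so that $y-x\in\{0,1,2\}$. The two new values of $h(i,a)$ are $\max(x,y-1)$ and $\min(x+1,y)$. They are non-decreasing in $x$ and $y$, and their sum is $x+y$. ∎

### 2.2 Priors and kernels for $S_n$

We use the non-strict forms of two classical properties of ranking models (Henery, 1981; Critchlow et al., 1991).

**Definition 2.** A prior $p$ has *complete consensus* if exchanging two inverted items never lowers the probability. Equivalently, $\sigma\le\tau$ implies $p(\sigma)\ge p(\tau)$. It is *strongly unimodal* if the same holds for exchanges of inverted items in adjacent positions.

The following familiar priors have complete consensus.

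1. *Kendall models* $p(\sigma)\propto\psi(d(\sigma,e))$ with $\psi$ non-increasing, because exchanging an inverted pair lowers the number of inversions. The choice $\psi(x)=q^x$, $0<q\le1$, is the *Mallows prior*.
2. *Footrule, Spearman and $\ell_p$ models*, defined in the same way. For convex $c$, $a<b$ and $i<j$, we have $c(a-i)+c(b-j)\le c(b-i)+c(a-j)$. The $\ell_\infty$ case follows by taking a limit of distances.
3. *Plackett–Luce models* with weights decreasing in the label, because exchanging an inverted pair can only decrease the denominators in the likelihood.
4. *Mixtures and normalised products* of such priors with a common reference ranking.

Hamming and Cayley models do not in general have this property.

Let $D=\binom n2$. We consider two kernels of Jiao and Vert (2015). The *Kendall kernel* has feature map $\Phi(\sigma)=D^{-1/2}(1-2I_{ab}(\sigma))_{a<b}$, and the *Mallows kernel* is $K_\lambda(\sigma,\tau)=e^{-\lambda d(\sigma,\tau)}$ with $\lambda>0$.

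## 3 Partial rankings

**Definition 3.** A *partial ranking* $\Omega_1\succ\cdots\succ\Omega_l$ is an ordered list of disjoint non-empty sets of items, called tiers. We identify it with the set $R\subseteq S_n$ of full rankings that respect it. It is *exhaustive* if the tiers cover $[n]$. In that case a pair of items is *free* if both lie in the same tier.

Top-$k$ rankings are exhaustive, and so is $R=S_n$. We assume that $p(R)>0$ and write
$$p_R=p(\cdot\mid R),\qquad \mu_R=\mathbb E_{p_R}\Phi,\qquad w_{ab}=\mathbb E_{p_R}I_{ab}.$$
The marginalised Kendall kernel is $\langle\mu_R,\mu_{R'}\rangle$.

**Definition 4.** An *$N$-coupling* is a random tuple $(\sigma_1,\dots,\sigma_N)$ in which each $\sigma_j$ has law $p_R$. Its estimator and error are
$$\widehat\mu_R=\frac1N\sum_{j=1}^N\Phi(\sigma_j),\qquad \mathcal E=\mathbb E\|\widehat\mu_R-\mu_R\|^2 .$$

This error controls the off-diagonal Gram entries. If $\widehat\mu_R$ and $\widehat\mu_{R'}$ are independent, the error in their inner product is the sum of the uncorrelated terms $\langle\widehat\mu_R-\mu_R,\widehat\mu_{R'}\rangle$ and $\langle\mu_R,\widehat\mu_{R'}-\mu_{R'}\rangle$. Since $\|\Phi\|=1$, its variance is at most the sum of the two embedding errors.

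With $C_{ab}=\sum_jI_{ab}(\sigma_j)$, the errors of a general coupling and of independent sampling are
$$\mathcal E=\frac4{N^2D}\sum_{a<b}\operatorname{Var}C_{ab},\qquad \mathcal E_{\rm iid}=\frac4{ND}\sum_{a<b}w_{ab}(1-w_{ab}).\tag{1}$$
The counts $C_{ab}$ are integers, which gives a first lower bound. Braces denote fractional parts.

**Theorem 1.** *Every $N$-coupling satisfies $\operatorname{Var}C_{ab}\ge\{Nw_{ab}\}(1-\{Nw_{ab}\})$, with equality when $C_{ab}$ is confined to two consecutive integers. Hence*
$$\mathcal E\ge L_N:=\frac4{N^2D}\sum_{a<b}\{Nw_{ab}\}\bigl(1-\{Nw_{ab}\}\bigr).$$

*Proof.* Write $Nw_{ab}=k+x$ with $k$ an integer and $0\le x<1$. Then
$$\operatorname{Var}C_{ab}-x(1-x)=\mathbb E(C_{ab}-k)(C_{ab}-k-1)\ge0,$$
with equality if $C_{ab}\in\{k,k+1\}$. ∎

The bound treats each pair of items separately, ignoring transitivity and the joint law of the comparisons. In the next section we show that it can nevertheless be attained when $N=2$.

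## 4 Antithetic random variates for non-uniform priors

Throughout this section, $p$ has complete consensus and $R$ is exhaustive with $|R|>1$. Each tier occupies a fixed interval of positions. Let $J$ be the set of $i$ such that $i$ and $i+1$ lie in the same interval. The $2|J|$ moves $s_i^\pm$ with $i\in J$ map $R$ into itself.

Let $\sigma_-$ and $\sigma_+$ list every tier in increasing and decreasing order respectively, so that $\sigma_-\le\sigma\le\sigma_+$ for all $\sigma\in R$. Let $A_R$ reverse every tier. It is an involution of $R$ that flips every free pair.

The operator adds inversions to a sample until it is exactly uniform on $R$, applies $A_R$, and then removes inversions until the law is $p_R$ again. The intermediate laws are sums over exponentially many histories. We avoid computing them by generating a random sequence of moves alongside the ranking. Given these moves, the law of the ranking is explicit up to normalisation.

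**Algorithm 1: SampleAntitheticRanking**

*Input:* $R$, the prior $p$ up to a constant factor, and $\sigma\in R$ with $p(\sigma)>0$.

1. Set $t=0$, $X_0=\sigma$ and $G_0=\mathrm{id}$.
2. *Forward pass.* While $G_t(\sigma_-)\ne G_t(\sigma_+)$:
   - Draw $i$ uniformly from $J$. Put $x^\pm=s_i^\pm X_t$, $\alpha=p(G_t(x^-))$ and $\beta=p(G_t(x^+))$.
   - If $X_t=x^-$, set $X_{t+1}=x^+$ with probability $\frac{\alpha-\beta}{2\alpha}$. In all other cases set $X_{t+1}=X_t$.
   - Independently, set $f_{t+1}=s_i^-$ with probability $\frac\alpha{\alpha+\beta}$, and $f_{t+1}=s_i^+$ otherwise.
   - Set $G_{t+1}=G_t\circ f_{t+1}$ and increase $t$ by one.
3. *Reversal.* Set $T=t$ and $Y_T=A_R(X_T)$.
4. *Backward pass.* For $t=T-1,\dots,0$:
   - Let $i$ be the index of $f_{t+1}$. Put $y^\pm=s_i^\pm Y_{t+1}$, $\alpha=p(G_t(y^-))$ and $\beta=p(G_t(y^+))$.
   - If $Y_{t+1}=y^+$, set $Y_t=y^-$ with probability $\frac{\alpha-\beta}{\alpha+\beta}$. In all other cases set $Y_t=Y_{t+1}$.
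5. Return $\widetilde\sigma=Y_0$.

The map $G_t=f_1\circ\cdots\circ f_t$ is stored as a list of moves. It preserves the Bruhat order by Lemma 1, so complete consensus gives $\alpha\ge\beta$. For the same reason, $T$ is the first time at which $G_t$ is constant on $R$. By induction along each pass, $p(G_t(X_t))$ and $p(G_t(Y_t))$ are almost surely positive, so $\alpha>0$.

**Remark 1.** For the uniform prior we always have $\alpha=\beta$, and the output is $A_R(\sigma)$. On top-$k$ rankings this is the operator of Lomeli et al. (2019).

**Remark 2.** Randomisation cannot be avoided in general. For a Mallows prior with $q<1$, a deterministic map that preserves $p_R$ is a bijection preserving the probability of each ranking. It therefore fixes both $\sigma_-$ and $\sigma_+$. The count $C_{ab}$ of a free pair then takes both values $0$ and $2$, so the inequality in Theorem 1 is strict.

### 4.1 Variance of the antithetic estimator

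We need three lemmas before the main result. The first identifies the backward pass as the time reversal of the forward pass.

For the analysis, let the forward pass continue beyond $T$. Given a sequence of moves, put $g_t=p_R\circ G_t$. Let $B_t(y,x)$ be the probability that the backward step with index $t$ sends $y$ to $x$. Where $\alpha=0$, we define this step to stay in place.

**Lemma 2.** *The probability that $X_0\sim p_R$ and the first $t$ forward steps produce the moves $f_1,\dots,f_t$ and the rankings $x_0,\dots,x_t$ is*
$$(2|J|)^{-t}\,g_t(x_t)\prod_{s=0}^{t-1}B_s(x_{s+1},x_s).\tag{2}$$

*Proof.* Let $F_s(x,y)$ be the probability that the forward step selects $f_{s+1}$ and $X_{s+1}=y$, given $f_1,\dots,f_s$ and $X_s=x$. We claim that
$$g_s(x)F_s(x,y)=\frac1{2|J|}\,g_{s+1}(y)B_s(y,x).\tag{3}$$

Let $i$ be the index of $f_{s+1}$ and put $x^\pm=s_i^\pm x$. Both sides vanish unless $y\in\{x^-,x^+\}$. Since only ratios matter, we may take $\alpha=g_s(x^-)$ and $\beta=g_s(x^+)$. Both sides also vanish if $\alpha=0$.

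Otherwise, let $\gamma=\alpha$ if $f_{s+1}=s_i^-$ and $\gamma=\beta$ if $f_{s+1}=s_i^+$. Then $g_{s+1}(x^-)=g_{s+1}(x^+)=\gamma$, and
$$F_s(x,y)=\frac{\gamma}{|J|(\alpha+\beta)}\,U(x,y),$$
where $U$ is the forward update of the ranking. The four cases are as follows.

| $(x,y)$ | $g_s(x)U(x,y)$ | $B_s(y,x)$ |
|---|---|---|
| $(x^-,x^-)$ | $(\alpha+\beta)/2$ | $1$ |
| $(x^-,x^+)$ | $(\alpha-\beta)/2$ | $(\alpha-\beta)/(\alpha+\beta)$ |
| $(x^+,x^+)$ | $\beta$ | $2\beta/(\alpha+\beta)$ |
| $(x^+,x^-)$ | $0$ | $0$ |

In each row the middle entry is $(\alpha+\beta)/2$ times the last, which proves (3). Applying (3) successively to $g_0(x_0)\prod_sF_s(x_s,x_{s+1})$ gives (2). ∎

Next we bound the time until $G_t$ is constant. We first do so under the law $\mathbb P_0$ in which the moves are independent and uniform among the $2|J|$ possibilities. This is the argument of Wilson (2004), adapted to tiers.

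**Lemma 3.** *Let $\delta_t=\mathbb P_0(G_t\text{ is not constant on }R)$. Then $\delta_t\le n^4e^{-2t/n^3}$.*

*Proof.* Under $\mathbb P_0$, the order of composition does not affect the law of $G_t$. Apply the same random moves successively to $\sigma_+$ and $\sigma_-$. Let $\Delta(i)$ be the difference between the two values of $\sum_{a=1}^{n}h(i,a)$. These are integers in $[0,n^2]$. They vanish for $i\notin J$, and they all vanish only when the two rankings agree.

By Lemma 1, the value $\Delta'$ after one more move satisfies
$$\mathbb E_0[\Delta'(i)\mid\Delta]\le\Bigl(1-\frac1{|J|}\Bigr)\Delta(i)+\frac{\Delta(i-1)+\Delta(i+1)}{2|J|},\qquad 1\le i<n.$$
Indeed, equality holds for $i\in J$, and the left side is zero otherwise. Each move therefore multiplies the expectation of $\Psi=\sum_i\sin(\pi i/n)\Delta(i)$ by at most
$$1-\frac{1-\cos(\pi/n)}{|J|}\le1-\frac2{n^3}.$$
Initially $\Psi\le n^3$, and $\Psi\ge2/n$ whenever the rankings differ. Markov's inequality completes the proof. ∎

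The moves in Algorithm 1 are neither independent nor uniform. The following lemma shows that this costs only a constant factor, whatever the prior.

**Lemma 4.** *If $X_0\sim p_R$, then $\mathbb P(T>3s)\le3\delta_s$ for every integer $s\ge1$.*

*Proof.* Once $G_t$ is constant it remains so. Summing (2) over the rankings and over the sequences of moves with constant composition gives
$$\mathbb P(T\le t)=|R|\sum_{x\in R}p_R(x)\,\mathbb P_0(G_t\equiv x).\tag{4}$$

Let $Q$ be the transition matrix of one uniform move on $R$. It is symmetric. Applying the same moves to $x$ and $y$ shows that $\sum_z\min(Q^s(x,z),Q^s(y,z))\ge1-\delta_s$. As in the usual comparison of separation and total variation (Aldous and Diaconis, 1987), the Cauchy–Schwarz inequality gives
$$Q^{2s}(y,x)=\sum_zQ^s(y,z)Q^s(x,z)\ge\frac{(1-\delta_s)^2}{|R|}.$$

Now write $G_{3s}=G_{2s}\circ(f_{2s+1}\circ\cdots\circ f_{3s})$. Under $\mathbb P_0$ the two factors are independent, and the inner one is constant with probability $1-\delta_s$. Hence $\mathbb P_0(G_{3s}\equiv x)\ge(1-\delta_s)^3/|R|$ for every $x$. By (4), $\mathbb P(T\le3s)\ge(1-\delta_s)^3\ge1-3\delta_s$. ∎

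We can now prove the main result.

**Theorem 2.** *Let $p$ have complete consensus, let $R$ be exhaustive, and let $\sigma\sim p_R$. The output $\widetilde\sigma$ of Algorithm 1 has the following properties.*

1. *The pair $(\sigma,\widetilde\sigma)$ is exchangeable. In particular, $\widetilde\sigma\sim p_R$.*
2. *No free pair is inverted in both $\sigma$ and $\widetilde\sigma$.*
3. *Among all $2$-couplings, the pair minimises $\operatorname{Var}C_{ab}$ for all $a<b$ simultaneously, and*
$$\mathcal E=L_2=\frac2D\sum_{(a,b)\ \mathrm{free}}w_{ab}(1-2w_{ab})=\mathcal E_{\rm iid}-\frac2D\sum_{(a,b)\ \mathrm{free}}w_{ab}^2.\tag{5}$$
4. *In expectation, the algorithm uses $O(n^3\log n)$ evaluations of the unnormalised prior and $O(n^6\log^2n)$ other elementary operations.*

*Proof.* Lemmas 3 and 4 give $\mathbb P(T>3s)\le3n^4e^{-2s/n^3}$. Thus $T$ is almost surely finite, $\mathbb ET=O(n^3\log n)$ and $\mathbb ET^2=O(n^6\log^2n)$. There are $4T$ evaluations of $p$, and each step with index $t$ takes $O(t+n)$ further operations. This proves part 4.

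Condition on $T=t$ and on the moves $f_1,\dots,f_t$. These moves determine the event $T=t$, so (2) applies, and $g_t$ is constant. It follows that $X_T$ is uniform on $R$. It also follows that, given $X_T$, the ranking $X_0$ is distributed as the result of a backward pass started at $X_T$. The ranking $Y_0$ is the result of an independent backward pass started at $A_R(X_T)$. Since $A_R$ is an involution of $R$, the pair $(X_T,A_R(X_T))$ is exchangeable. Hence so is $(X_0,Y_0)$, which proves part 1.

Exchanging adjacent items changes the status of that pair only. The forward pass therefore only adds inversions, and the backward pass only removes them. Every inversion of $\sigma$ is an inversion of $X_T$, and every inversion of $\widetilde\sigma$ is an inversion of $A_R(X_T)$. A free pair is inverted in exactly one of $X_T$ and $A_R(X_T)$, which proves part 2.

Finally, $C_{ab}$ is constant for a pair that is not free. For a free pair it is a Bernoulli variable with mean $2w_{ab}$. Theorem 1 and (1) give part 3. ∎

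Part 2 also gives optimality for other queries. If an event implies that a given free pair is inverted, then at most one of the two samples lies in it. Its probability is therefore estimated with the least possible variance. Examples are all refinements of $R$ that contradict the reference ranking on a free pair.

Under the uniform prior the error in (5) is zero. The next corollary shows that the best possible gain can be much smaller, even when $q$ is close to one. Its proof is in Appendix A.

**Corollary 1.** *Take the Mallows prior with $q=e^{-\eta}$, and a top-$k$ ranking with $m=n-k$ unranked items. If $\eta\to0$ and $\eta m\to\infty$, then*
$$\min_{2\text{-couplings}}\frac{\mathcal E}{\mathcal E_{\rm iid}}\longrightarrow\frac{2(\pi^2-6)}{\pi^2+3}\approx0.601 .$$

### 4.2 The Mallows kernel and kernel herding

Let $\mathcal E^\lambda$ be the error of Definition 4 computed with the feature map of $K_\lambda$. This is the expected value of the kernel herding objective (Chen et al., 2010). For the uniform prior, Lomeli et al. (2019) show that reversal minimises this objective over the second sample. For general priors we obtain an approximate version. Let $\ell(\sigma)$ be the number of inverted free pairs.

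**Corollary 2.** *For the pair of Theorem 2, $\mathcal E^\lambda$ exceeds its minimum over all $2$-couplings by at most $\lambda^2\operatorname{Var}_{p_R}\ell$.*

*Proof.* For a $2$-coupling, $\mathcal E^\lambda$ equals $\frac12\mathbb EK_\lambda(\sigma_1,\sigma_2)$ plus a term that depends only on $p_R$ and $\lambda$. Since $d(\sigma_1,\sigma_2)\le\ell(\sigma_1)+\ell(\sigma_2)$, Jensen's inequality gives $\mathbb EK_\lambda(\sigma_1,\sigma_2)\ge e^{-2\lambda\mathbb E\ell}$.

For our pair, $d(\sigma,\widetilde\sigma)=\ell(\sigma)+\ell(\widetilde\sigma)$. The second derivative of $e^{-2\lambda x}$ is at most $4\lambda^2$ on $[0,\infty)$. The Cauchy–Schwarz inequality and Taylor's theorem therefore give
$$\mathbb EK_\lambda(\sigma,\widetilde\sigma)\le\mathbb Ee^{-2\lambda\ell}\le e^{-2\lambda\mathbb E\ell}+2\lambda^2\operatorname{Var}\ell.\qquad∎$$

For a Mallows prior with fixed $q<1$ and $m$ unranked items, $\ell$ is a sum of independent truncated geometric variables, with mean and variance of order $m$. At the bandwidth $\lambda=\Theta(1/m)$, which matches the typical distance between samples, the excess error is $O(1/m)$.

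## 5 Limits of antithetic constructions

Lomeli et al. (2019, Example 1) show that their farthest-point map has the wrong marginal law for a non-exhaustive ranking. This leaves open the possibility of other couplings. We now construct priors for which every coupling fails.

The examples share one mechanism: the ranking carries a hidden label, and different labels have almost orthogonal effects. Call a non-empty family $\mathcal U$ of subsets of $[M]$ a *$\theta$-design* if all its members have size $\theta M$, where $0<\theta<1$, and it is invariant under a $2$-transitive group on $[M]$. One example is the family of all subsets of that size. Another, with $\theta=\frac12$ and $M=2^k$, is the family of the $2(M-1)$ affine hyperplanes of $\mathbb F_2^k$.

**Lemma 5.** *Let $\mathcal U$ be a $\theta$-design, let $M>N$ and put $\kappa=\frac{M-N}{M-1}$. For all $z_1,\dots,z_N\in[M]$,*
$$\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\Bigl(\sum_{j=1}^N(\mathbf 1_{z_j\in u}-\theta)\Bigr)^2\ge\kappa N\theta(1-\theta).$$

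*Proof.* For uniform $u$, the indicators $\mathbf 1_{z\in u}$ have mean $\theta$ and a common correlation. Their sum is constant, so this correlation is $-1/(M-1)$. On expanding the square, the $N$ diagonal terms equal $\theta(1-\theta)$. Each of the other $N(N-1)$ terms is at least $-\theta(1-\theta)/(M-1)$. ∎

**Theorem 3.** *Let $0<\varepsilon<1$. There are instances of each of the following kinds, all with $\mathcal E_{\rm iid}>0$.*

1. *For every even $N$: a prior with complete consensus and a non-exhaustive ranking, on $O(N/\varepsilon)$ items, such that $L_N=0$ but every $N$-coupling has $\mathcal E\ge(1-\varepsilon)\mathcal E_{\rm iid}$.*
2. *For every even $N$: a strongly unimodal prior, with $R=S_n$, such that $L_N\le\varepsilon\mathcal E_{\rm iid}$ but every $N$-coupling has $\mathcal E\ge(1-\varepsilon)\mathcal E_{\rm iid}$.*
3. *For every $N\ge3$: a prior with complete consensus, with $R=S_n$, such that $L_N=0$ but every $N$-coupling has $\mathcal E\ge\bigl(\frac{N-2}{2N-2}-\varepsilon\bigr)\mathcal E_{\rm iid}$.*

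*Proof.* In each part we divide $[n]$ into $W=|\mathcal U|$ consecutive segments of equal length, indexed by $u\in\mathcal U$. We choose $M=O(N/\varepsilon)$ large enough that $\kappa\ge1-\varepsilon/2$. Put $V=\sum_{a<b}\operatorname{Var}C_{ab}$, so that $\mathcal E/\mathcal E_{\rm iid}=V/V_{\rm iid}$ by (1).

*Part 1.* Use the hyperplane design and segments of length three, so that $n=6(M-1)$. Let $R$ be
$$3\succ1\succ6\succ4\succ\cdots\succ n\succ n-2 .$$
Every ranking in $R$ inverts the two outer items of each segment. It must also invert the middle item with at least one of them, so it has at least $2W$ inversions.

For $z\in[M]$, let $\tau_z$ list the segments in order, with segment $u$ in the pattern $231$ if $z\in u$ and $312$ otherwise. These $M$ rankings are distinct, lie in $R$ and have exactly $2W$ inversions. Let $p$ be uniform on
$$\{\sigma:d(\sigma,e)<2W\}\cup\{\tau_z:z\in[M]\}.$$
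Exchanging an inverted pair strictly lowers the number of inversions, so $p$ has complete consensus. Moreover, $p_R$ is uniform on the rankings $\tau_z$.

The only non-constant inversion indicators are $\mathbf 1_{z\in u}$ and $1-\mathbf 1_{z\in u}$, one of each for every segment. All $w_{ab}$ lie in $\{0,\frac12,1\}$, so $L_N=0$. Applying Lemma 5 to each outcome of the coupling gives $V\ge\kappa V_{\rm iid}$.

*Part 2.* Use the hyperplane design and segments of length $2r$. A *riffle* of a segment is an interleaving of its $r$ smaller items with its $r$ larger items, each half being kept in increasing order. To sample from $p$, draw $z$ uniformly and list the segments in order. Riffle segment $u$ uniformly and independently if $z\in u$, and leave it increasing otherwise. Undoing an adjacent inversion in a riffle gives another riffle. Hence the law given $z$ is strongly unimodal, and so is the mixture $p$.

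Let $\bar x\in[0,1]^{r^2}$ be the vector of inversion probabilities between the two halves of a uniform riffle. Put
$$c=\|\bar x\|^2,\qquad v=\sum_j\bar x_j(1-\bar x_j).$$
By symmetry the coordinates of $\bar x$ have average $\frac12$, so $c\ge r^2/4$.

To bound $v$, let $H_i$ count the larger items among the first $i$ entries of the riffle. This variable is hypergeometric, with variance at most $r/2$. The $k$th larger item precedes the $j$th smaller item if and only if $H_{j+k-1}\ge k$. The expected Kendall distance between two independent riffles is $2v$, so
$$2v\le\sum_{i=1}^{2r-1}\mathbb E|H_i-H_i'|\le2r\sqrt r .$$
Thus $v/c\le4/\sqrt r$.

The non-zero probabilities $w_{ab}$ in each segment are the coordinates of $\bar x/2$. Therefore $V_{\rm iid}=NW(c/4+v/2)$. A binomial variable with parameters $N/2$ and $\bar x_j$ is an integer with mean $N\bar x_j/2$. The inequality in the proof of Theorem 1 then gives
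$$\{N\bar x_j/2\}\bigl(1-\{N\bar x_j/2\}\bigr)\le\tfrac N2\,\bar x_j(1-\bar x_j).$$
It follows that $L_N/\mathcal E_{\rm iid}\le2v/c$.

Given any $N$-coupling, draw a label $z_j$ from the conditional law of $z$ given $\sigma_j$, for each $j$. The centred inversion vector of $\sigma_j$ is
$$\Bigl((\mathbf 1_{z_j\in u}-\tfrac12)\,\bar x\Bigr)_{u\in\mathcal U}+\xi_j,\qquad\text{where }\ \mathbb E\|\xi_j\|^2=Wv/2 .$$
Lemma 5 and the triangle inequality in $L^2$ give
$$\sqrt V\ge\sqrt{\kappa NWc/4}-N\sqrt{Wv/2}.$$
As $r\to\infty$, we obtain $L_N/\mathcal E_{\rm iid}\to0$ and $V/V_{\rm iid}\ge\kappa-o(1)$, uniformly over couplings.

*Part 3.* Let $M$ be a multiple of $N$, and use all subsets of size $\theta M$ with $\theta=2/N$. Take segments of length $r$. Define $p$ as in part 2, with uniform permutations of the segments in place of riffles. Given $z$, the law is uniform on a set that is closed under exchanging any inverted pair, so $p$ has complete consensus.

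We have $w_{ab}=1/N$ within a segment and $w_{ab}=0$ otherwise. Thus $L_N=0$ and $V_{\rm iid}=WP(1-1/N)$, where $P=\binom r2$.

Let $\ell_u$ count the inversions within segment $u$. By the Cauchy–Schwarz inequality,
$$V\ge P\sum_{u\in\mathcal U}\mathbb E\Bigl(\sum_{j=1}^N\Bigl(\frac{\ell_u(\sigma_j)}P-\frac\theta2\Bigr)\Bigr)^2 .$$
The number of inversions of a uniform permutation of $r$ items has mean $P/2$ and variance $O(r^3)$. With labels $z_j$ drawn as before, $\ell_u(\sigma_j)/P$ therefore differs from $\frac12\mathbf 1_{z_j\in u}$ by $O(r^{-1/2})$ in $L^2$. Lemma 5 and the triangle inequality give, uniformly over couplings as $r\to\infty$,
$$\frac V{V_{\rm iid}}\ge\frac{\kappa N\theta(1-\theta)/4}{1-1/N}-o(1)=\kappa\,\frac{N-2}{2N-2}-o(1).\qquad∎$$

For the prior in part 3 and even $N$, using $N/2$ independent pairs from Algorithm 1 gives $\mathcal E/\mathcal E_{\rm iid}=(N-2)/(N-1)$. Coupling all $N$ samples can therefore gain at most a further factor of about two.

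## 6 Conclusion

We have extended antithetic reversal to all priors with complete consensus and all exhaustive partial rankings. In this setting one pair of samples, computable in expected polynomial time, is optimal for every pairwise comparison. Theorem 3 shows that the result fails for non-exhaustive rankings, for strongly unimodal priors and for larger groups of samples.

Two questions remain open. The first is whether some optimal pair also lowers the variance of every individual Mallows Gram entry at every bandwidth; our guarantees concern the mean embedding and the pairwise probabilities. The second is whether $L_2$ can be attained for the Hamming and Cayley models.

## Appendix A: The optimal gain for a Mallows prior

*Proof of Corollary 1.* Given a top-$k$ ranking, the $m$ remaining items follow a Mallows law with the same $q$. Two items that are $j$ places apart in their reference order are inverted with probability (Mallows, 1957)
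$$w_j=\frac{jq^j}{1-q^j}-\frac{(j+1)q^{j+1}}{1-q^{j+1}} .$$
Put $\varphi(s)=s/(e^s-1)$. Then $w_j$ is the average of $-\varphi'$ over $[j\eta,(j+1)\eta]$. The function $\varphi'$ is continuous on $[0,\infty)$ and decays exponentially. By dominated convergence,
$$\frac\eta m\sum_{j<m}(m-j)w_j\to\int_0^\infty(-\varphi')=1,\qquad \frac\eta m\sum_{j<m}(m-j)w_j^2\to\Gamma:=\int_0^\infty(\varphi')^2 .$$
By (1) and (5), the optimal ratio tends to $(1-2\Gamma)/(1-\Gamma)$.

To compute $\Gamma$, let $y(s)=1/(e^s-1)$, which has the Laurent expansion $s^{-1}-\frac12+\frac s{12}+\cdots$. From $y'=-y-y^2$ we obtain $6(y')^2=y'-y'''$. Since $\varphi=sy$,
$$(\varphi')^2=(sy^2)'+s^2(y')^2=\Bigl(sy^2-\tfrac16\bigl(s^2y''-2sy'+2y\bigr)\Bigr)'+\tfrac16s^2y' .$$
The expression being differentiated tends to $-\frac56$ at zero and to $0$ at infinity. Also $\int_0^\infty s^2y'=-2\int_0^\infty sy=-\pi^2/3$. Hence $\Gamma=\frac56-\frac{\pi^2}{18}$, and
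$$\frac{1-2\Gamma}{1-\Gamma}=\frac{2(\pi^2-6)}{\pi^2+3}.\qquad∎$$
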